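\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\RKL}{R_{K,L}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Rate Cost of Replacing Random Binning by Linear Sampling in Gaussian $K$-or-$L$ Multiple Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random binning attains the rate-distortion function of a white Gaussian source when either $K$ or all $L$ descriptions are received. Oversampling with noise-shaped quantization is simpler, but it amplifies the noise. We determine the cost of giving up binning, optimized over all linear codes with additive Gaussian quantization noise and separately entropy-coded descriptions. The block length, the sampling matrices and the noise covariance are arbitrary. For a unit-variance source and mean squared error $d_K$, the least excess rate of $K$ descriptions together is $\frac12(1-K/L)\ln^+\min\{K,\ln(1/d_K)\}$ nats per source sample, to within $2.3$ nats, for all $K<L$ and all distortions. We find the cost up to a vanishing term when $K/L$ has a limit in $(0,1)$, $d_K\to0$, and $K$ grows faster than $\ln(1/d_K)$. The converse rests on a strengthening of Sz\'asz's determinant inequality.
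\end{abstract}

\section{Introduction}
Random binning and sub-Nyquist sampling play the same role in multiple description (MD) coding. Each makes a description smaller by counting on other descriptions to arrive with it. Binning does so at no cost in distortion. Quantized samples are noisy, however, and interpolating from an irregular set of them amplifies the noise. We ask how much rate this difference costs when the sampling system is designed as well as possible.

A natural setting for the question is the Gaussian $K$-or-$L$ problem, where the optimum is known. There are $L$ descriptions of equal rate. Any $K$ of them must give distortion $d_K$, and all of them must give distortion $d_L$. Wang and Viswanath \cite{WV}, extending Ozarow \cite{Oz}, proved that the binning scheme of Pradhan, Puri and Ramchandran (PPR) \cite{PPR} is optimal. For $K=1$ no binning is needed, and delta-sigma quantization (DSQ) is also optimal \cite{OZ,MOZ10}. For $K>1$, Mashiach, \O stergaard and Zamir \cite{MOZ} sampled each DSQ description below the Nyquist rate. Their scheme is optimal at receivers whose samples are uniformly spaced. The other receivers suffer noise amplification \cite{SF,MZ}, and to serve them the authors had to restore binning.

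This leaves open whether better filters, another sampling rate or another noise spectrum could have done the job. Later work replaced low-pass interpolation by a general frame, in the spirit of \cite{GKK}. In a dual problem with white quantization noise, Haikin and Zamir \cite{HZ} found that the rate loss of i.i.d.\ frames grows like the double logarithm of the signal-to-distortion ratio. They conjectured that equiangular tight frames are best. The monograph \cite{HGMZ} develops this theory and discusses its use in MD coding. For white noise and i.i.d.\ frame vectors, Mourtada \cite{Mou} gave a distribution-free lower bound on the amplification. We know of no such converse that allows arbitrary noise shaping. The difficulty is that the noise covariance may have a few very small eigenvalues. These cost little rate, yet they can dominate the traces on which the white-noise arguments rely.

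In this paper we optimize over all linear codes without binning, in the additive Gaussian noise model of high-dimensional dithered quantization. Let the source have unit variance, and let $\Delta$ be the least excess rate of $K$ descriptions together over the optimum. We prove that, for all $K<L$ and all distortions,
\begin{equation}
-2.3\;\le\;\Delta-\frac12\Big(1-\frac KL\Big)\ln^+\min\Big\{K,\ \ln\frac1{d_K}\Big\}\;\le\;1.1 ,
\label{eq:main}
\end{equation}
where $\ln^+x=\max\{\ln x,0\}$. Thus no family of such codes stays within a constant of binning, although the loss grows very slowly. When $K/L$ has a limit in $(0,1)$ and $K\gg\ln(1/d_K)\to\infty$, we also find the exact additive constant. Both results are attained with the two-level noise spectrum of \cite{MOZ}, once the low-pass band is replaced by a random subspace of suitable dimension.

Section~\ref{sec:model} defines the problem and the class of codes. Section~\ref{sec:ach} gives the construction and Section~\ref{sec:conv} the converse. Section~\ref{sec:end} summarizes and states what remains open.

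\section{The $K$-or-$L$ Problem and Linear Codes}
\label{sec:model}
The source is i.i.d.\ standard Gaussian, distortion is mean squared error, and rates are in nats per source sample. Throughout, $1\le K<L$ and $0<d_L\le d_K<1$. We write
\[
p=\frac KL,\qquad q=1-p,\qquad p'=\frac{K+1}L,\qquad
\eps=\frac{d_K-d_L}{1-d_L},\qquad \Lambda=\ln\frac1{d_K}.
\]
Let $\phi(x)=x-1-\ln x\ge0$. The binary divergence is
\begin{equation}
D(p\|u)=p\,\phi(u/p)+q\,\phi\big((1-u)/q\big).
\label{eq:D}
\end{equation}
The symbol $\avg$ denotes a uniform average.

\textbf{Rate with binning:} Let $\RKL$ be the rate-distortion function (RDF) per description. Both constraints matter when $qd_K\le\eps\le q$. In this range the result of \cite{PPR,WV}, written out in \cite[Eq.~(1)]{MOZ}, can be rearranged as
\begin{equation}
2K\RKL=p\ln(1/d_L)+D(p\|1-\eps).
\label{eq:RDF}
\end{equation}
This equals $\Lambda$ at $\eps=qd_K$ and $p\ln(1/d_L)$ at $\eps=q$. These are Shannon's bounds for a single constraint, so they remain the values of $2K\RKL$ for $\eps<qd_K$ and for $\eps>q$, respectively.

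Whenever $\eps<q$ there is an $N\ge0$ with
\begin{equation}
2K\RKL=p\ln(1+N/d_L)+q\ln(1+N)-\ln(d_K+N).
\label{eq:N}
\end{equation}
Indeed, take $N=0$ if $\eps\le qd_K$. Otherwise solve $\frac{d_K+N}{1+N}=\frac\eps q$, which gives $\frac{d_L+N}{1+N}=\frac{p\eps}{q(1-\eps)}$ and turns \eqref{eq:N} into \eqref{eq:RDF}.

\textbf{Linear codes:} A linear code maps a source block $X\in\mathbb R^n$ to
\[
Y_j=A_jX+V_j\in\mathbb R^{m_j},\qquad j=1,\dots,L .
\]
The noise $V=(V_1,\dots,V_L)$ is Gaussian, independent of $X$, and has a nonsingular covariance. The dimensions, the matrices $A_j$ and the covariance of $V$ are otherwise arbitrary. The receiver of a set $J$ outputs $\E[X|Y_J]$. The rate per description is
\begin{equation}
R=\frac1{nL}\Big[\sum_{j=1}^L h(Y_j)-h(V)\Big],
\label{eq:rate}
\end{equation}
where $h$ is differential entropy.

This is the usual model of entropy-coded dithered quantization with noise feedback and linear decoding, in the limit of large lattice dimension \cite{CTBH,OZ}. Each entropy coder uses all the memory of its own description and nothing of the others. The model covers the block versions of DSQ, filter-bank sampling and frame expansions, with samples of unequal precision allowed. Expression \eqref{eq:rate} is also the rate of the binning-free scheme of \cite{VKG} with a vector Gaussian test channel.

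Let $R^{\rm lin}$ be the infimum of \eqref{eq:rate} over linear codes with distortion at most $d_K$ for every $K$-set and at most $d_L$ for the full set. The quantity we study is
\[
\Delta=K\,(R^{\rm lin}-\RKL).
\]
For a particular code we put $\ell=2K(R-\RKL)$, so that $\Delta=\frac12\inf\ell$. Using a code once under each of the $L!$ labelings of its descriptions equalizes the rates and the $K$-set distortions. It therefore suffices to control the average distortion over $K$-sets.

\section{DSQ with a Random Signal Subspace}
\label{sec:ach}
The DSQ scheme of \cite{MOZ} places the source in a low-pass band, and uses one noise level inside the band and another outside. We keep the two levels and replace the band by a random subspace. The subspace is drawn over the quaternions, which keeps the mean noise amplification finite even when $K$ descriptions contain no redundant samples.

\begin{theorem}\label{th:ach}
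For all $K<L$ and all distortions,
\[
\Delta\le\frac q2\ln^+\min\{K,\Lambda\}+1.1 .
\]
If $q$ tends to a positive limit and $d_K\to0$, then also $\Delta\le\frac q2\ln(e\Lambda/q)+o(1)$.
\end{theorem}

\begin{IEEEproof}
By lowering $d_K$ or $d_L$ without changing $\RKL$, we may assume that \eqref{eq:RDF} applies. Put $\Lambda_0=\ln(q/\eps)$ for the resulting $\eps$. Then $0\le\Lambda_0\le\Lambda$, with the original $\Lambda$.

Let $F$ be a real $\gamma n\times n$ matrix with orthonormal columns, whose rows are divided equally among the descriptions. With independent standard Gaussian vectors $Z',Z$, set
\[
X'=\sqrt{1-d_L}\,X+\sqrt{d_L}\,Z',\qquad Y=FX'+\sigma(I-FF^T)Z .
\]
The central receiver recovers $X'=F^TY$ and has distortion $d_L$. The receiver of $J$ may use $\sqrt{1-d_L}\,(F_J^TF_J)^{-1}F_J^TY_J$, where $F_J$ consists of the received rows. Its distortion is then
\[
d_L+(1-d_L)\sigma^2a_J,\qquad a_J=\tfrac1n\tr(F_J^TF_J)^{-1}-1 .
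\]

Choose integers $r\ge1$ and $1\le\nu\le Kr$. Let $\Xi$ be an $Lr\times\nu$ quaternion matrix whose real components are i.i.d.\ standard Gaussian. Let $F$ be $\Xi(\Xi^*\Xi)^{-1/2}$, regarded as a real matrix. Thus $n=4\nu$ and $\gamma=Lr/\nu$, and each description has $r$ quaternion rows. Put
\[
\delta=\frac{Kr}\nu-1,\qquad \delta'=\delta+\frac1{2\nu}.
\]
For $|J|=K$ we have $a_J=\nu^{-1}\operatorname{Re}\tr[(\Xi_J^*\Xi_J)^{-1}\Xi_{J^c}^*\Xi_{J^c}]$. The two factors are independent, and the second has mean $4(L-K)rI$. A diagonal entry of the first is the reciprocal of the squared distance from a column of $\Xi_J$ to the span of the other columns. That squared distance is chi-square with $4(Kr-\nu+1)$ degrees of freedom, so its reciprocal has mean $1/(4(Kr-\nu)+2)$. Hence
\[
\E a_J=\frac{(L-K)r}{Kr-\nu+\frac12}=\frac{q\gamma}{\delta'} .
\]
Fix a realization with $\avg_Ja_J\le q\gamma/\delta'$. The choice $\sigma^2=e^{-\Lambda_0}\delta'/\gamma$ then meets the constraint $d_K$.

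The coordinates of $Y$ have average variance $(1+(\gamma-1)\sigma^2)/\gamma$. Bounding $\sum_jh(Y_j)$ by the entropy of a white vector of this variance gives
\[
2KR\le p\ln\frac1{d_L}+p\gamma\ln\frac{1+(\gamma-1)\sigma^2}{\gamma}-p(\gamma-1)\ln\sigma^2 .
\]
Now $p\gamma=1+\delta$, $\gamma\ge1/p$, and $D(p\|1-\eps)\ge p\ln p+q\Lambda_0$. Subtracting \eqref{eq:RDF}, we obtain
\begin{equation}
\ell\le(1+\delta)\delta'e^{-\Lambda_0}+\delta\Lambda_0+(q+\delta)\ln(1/\delta').
\label{eq:ach}
\end{equation}

First take $r=1$ and $\nu=K$, so that $\delta=0$ and $\delta'=1/(2K)$. Then $\ell\le q\ln K+\ln2+\frac12$.

Alternatively, let $r,\nu\to\infty$ so that $\delta$ and $\delta'$ tend to any chosen positive value. If $\Lambda_0<1$, the value $\delta=1$ gives $2\Delta\le2e^{-\Lambda_0}+\Lambda_0\le2$. If $\Lambda_0\ge1$, the value $\delta=q/\Lambda_0$ gives
\[
2\Delta\le q\ln\frac{e\Lambda_0}q+\delta\ln\frac1\delta+2e^{-\Lambda_0}\le q\ln\Lambda_0+1+\frac3e .
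\]
These bounds prove the first claim. The middle expression proves the second, because $\eps\le d_K$ makes $\Lambda_0\to\infty$.
\end{IEEEproof}

\section{A Converse for Arbitrary Sampling and Noise Shaping}
\label{sec:conv}
Bound \eqref{eq:ach} shows a trade-off. A fraction $\delta$ of redundant samples costs about $\delta\Lambda$, and noise amplification costs about $q\ln\frac1{\delta+1/K}$. We now show that every linear code faces this trade-off. We first develop the determinant inequalities that express it, and then apply them to the covariance of the descriptions.

\subsection{Determinant Inequalities}
Let $G\succ0$ be an $m\times m$ matrix divided into $L\times L$ blocks, of sizes $m_1,\dots,m_L$. Let $G_J$ be the principal submatrix on the blocks in $J$, and let $B_J$ be $G_J^{-1}$ padded with zeros to size $m\times m$. Then $P_J=G^{1/2}B_JG^{1/2}$ is an orthogonal projection. Its range is the image under $G^{1/2}$ of the coordinate subspace of $J$. Define
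\[
\Phi_k=\Phi_k(G)=\avg_{|J|=k}\ln\det G_J,\qquad H_k=\avg_{|J|=k}P_J ,
\]
with $\Phi_0=0$. For $1\le k<L$ we have $0\prec H_k\prec I$ and $H_k\preceq H_{k+1}$. Also $\tr H_k=km/L$.

By submodularity of entropy, $\Phi_k$ is concave in $k$. Hence $\Phi_k/k$ is nonincreasing, which is Sz\'asz's inequality \cite{DCT}. In particular $\Phi_K\ge p\Phi_L$. We will often use Jensen's inequality in the form
\begin{equation}
\tr f(H)\ge\sum_af(v_a^THv_a),
\label{eq:jensen}
\end{equation}
where $f\ge0$ is convex and $\{v_a\}$ is any orthonormal family.

The key lemma bounds the slack in Sz\'asz's inequality by a sum of two terms. The first will account for the rate that binning also needs, and the second for noise amplification. The proof conditions on a random element, as in local-to-global arguments for random walks \cite{AL}.

\begin{lemma}\label{lem:key}
For every $G\succ0$,
\begin{equation}
\Phi_K-p\Phi_L\ \ge\ q\tr\phi\Big(\frac{I-H_K}q\Big)+p\tr\phi\Big(\frac{H_{K+1}}{p'}\Big).
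\label{eq:key}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bar B_k=\avg_{|J|=k}B_J$. We show by induction on $k\ge1$, for all $L\ge k$, that
\begin{equation}
\ln\det\big(\tfrac Lk\bar B_k\big)\ge-\Phi_k-(L-k)(\Phi_k-\Phi_{k-1}).
\label{eq:ind}
\end{equation}
For $k=1$ both sides equal $-L\Phi_1$.

Let $k\ge2$, and let $B^{(j)}$ be the average of $B_J$ over the $k$-sets containing $j$. Then $\bar B_k=\avg_jB^{(j)}$. Let $G|j$ be the Schur complement of $G_{jj}$ in $G$. For $J\ni j$, block elimination gives
\[
B_J=T_j^T\big(G_{jj}^{-1}\oplus B_{J\setminus j}(G|j)\big)T_j ,
\]
where $|\det T_j|=1$ and $T_j$ does not depend on $J$. Hence $\det B^{(j)}=\det\bar B_{k-1}(G|j)/\det G_{jj}$. Moreover, $\avg_j\Phi_i(G|j)=\Phi_{i+1}-\Phi_1$. The induction hypothesis therefore gives
\begin{equation}
\avg_j\ln\det B^{(j)}\ge m\Big(1-\frac1L\Big)\ln\frac{k-1}{L-1}-\Phi_k-(L-k)(\Phi_k-\Phi_{k-1}).
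\label{eq:ind1}
\end{equation}

Put $Q_j=\bar B_k^{-1/2}B^{(j)}\bar B_k^{-1/2}$, so that $\avg_jQ_j=I$. The $(j,j)$ block of $B_J$ vanishes when $j\notin J$. So the $(j,j)$ block of $B^{(j)}$ is exactly $L/k$ times that of $\bar B_k$. It follows that $Q_j$ compresses to $(L/k)I$ on a subspace of dimension $m_j$, namely the image of block $j$ under $\bar B_k^{1/2}$.

Averaged over $j$, the compression of $Q_j$ to the orthogonal complement has trace $m(1-1/k)$ and dimension $m(1-1/L)$. Fischer's inequality and the concavity of the logarithm give
\[
\avg_j\ln\det Q_j\le\frac mL\ln\frac Lk+m\Big(1-\frac1L\Big)\ln\frac{1-1/k}{1-1/L}
=m\ln\frac Lk+m\Big(1-\frac1L\Big)\ln\frac{k-1}{L-1}.
\]
Subtracting this from \eqref{eq:ind1} proves \eqref{eq:ind}.

Since $\frac LkH_k$ has trace $m$, we have $\tr\phi(\frac LkH_k)=-\Phi_L-\ln\det(\frac Lk\bar B_k)$. With $k=K+1$, \eqref{eq:ind} becomes
\[
\tr\phi(H_{K+1}/p')\le\Phi_K+(L-K)(\Phi_{K+1}-\Phi_K)-\Phi_L .
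\]
Next apply \eqref{eq:ind} to $G^{-1}$ with $k=L-K$. The projection of $G^{-1}$ for the set $J^c$ is $I-P_J$, and $\Phi_{L-i}(G^{-1})=\Phi_i-\Phi_L$. Thus
\[
\tr\phi\big((I-H_K)/q\big)\le\Phi_K-K(\Phi_{K+1}-\Phi_K).
\]
Add the last two inequalities with weights $p$ and $q$. The differences cancel because $p(L-K)=qK$.
\end{IEEEproof}

The next lemma collects two elementary bounds. The second is needed only for the exact constant. It is a block analogue of a Cauchy--Binet estimate used in \cite{CGE}.

\begin{lemma}\label{lem:elem}
Let $G,M\succ0$, $1\le k\le L$ and $0<\tau<1$. Put $\zeta=\Pr\{\mathrm{Bin}(L-1,\tau)\ge k\}$. Then
\begin{align}
\Phi_k(G^{1/2}MG^{1/2})&\ge\Phi_k(G)+\tr(H_k\ln M),\label{eq:peierls}\\
(1-\zeta)\tfrac Lk\Phi_k(G)+\zeta\Phi_L(G)&\le\tau^{-1}\ln\det\big((1-\tau)I+\tau G\big).\label{eq:bern}
\end{align}
\end{lemma}

\begin{IEEEproof}
The ratio $\det(G^{1/2}MG^{1/2})_J/\det G_J$ is the determinant of the compression of $M$ to the range of $P_J$. By Jensen's inequality in an eigenbasis of that compression, its logarithm is at least $\tr(P_J\ln M)$. This proves \eqref{eq:peierls}.

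For $Z=\bigoplus_jz_jI$ with $z_j\in[0,1]$, consider $\ln\det(I-Z+Z^{1/2}GZ^{1/2})$. As a function of a single $z_j$, it is a constant plus $\ln\det((1-z_j)I+z_jS)$, where $S\succ0$ is a Schur complement. It is therefore concave in each $z_j$. Take the $z_j$ i.i.d.\ Bernoulli$(\tau)$ and apply Jensen's inequality one coordinate at a time. This gives
\[
\ln\det\big((1-\tau)I+\tau G\big)\ge\E\,\Phi_{\mathrm{Bin}(L,\tau)}=\tau L\,\E[\Phi_b/b],
\qquad b=1+\mathrm{Bin}(L-1,\tau).
\]
Finally, $\Phi_b/b\ge\Phi_k/k$ if $b\le k$, and $\Phi_b/b\ge\Phi_L/L$ always.
\end{IEEEproof}

From now on the diagonal blocks of $G$ are identity matrices. Then
\[
t_k:=-\Phi_k=\avg_{|J|=k}\tr\phi(G_J)
\]
is nonnegative, nondecreasing and convex in $k$. It measures the redundancy of $k$ descriptions. Let $g_a$ and $v_a$, $1\le a\le m$, be the eigenvalues and orthonormal eigenvectors of $G$, and put
\[
x_a=v_a^TH_{K+1}v_a/p' .
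\]
The following lemma ties $x_a$ to $g_a$. It also shows that accurate reconstruction cannot come from a few extremely small eigenvalues.

\begin{lemma}\label{lem:spec}
We have
\begin{equation}
p'\sum_ax_a\,\phi(g_a/x_a)\le t_{K+1}.
\label{eq:xg}
\end{equation}
Suppose further that $O$ is an $m\times n$ matrix with orthonormal columns and $\tr O^T(I-H_K)O\le n\theta$, where $0<\theta<1$. Then, with $\tilde g_a=(g_a+\theta)/(1+\theta)$,
\begin{equation}
p\sum_a\phi(\tilde g_a)\ge qn\ln(1/\theta)-n\ln4-3t_K .
\label{eq:trunc}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Use \eqref{eq:peierls} with $k=K+1$ and $M=\sum_a(x_a/g_a)v_av_a^T$. The matrix $G^{1/2}MG^{1/2}$ has trace $\sum_ax_a=m$, so the left side is at most $0$, by $\ln y\le y-1$. Thus $p'\sum_ax_a\ln(x_a/g_a)\le t_{K+1}$. This is \eqref{eq:xg}, since $\sum_ag_a=\sum_ax_a$.

For the second claim put $A=G^{1/2}O$, $G'=G+\theta I$ and $G''=G'-(1-\theta)AA^T\succ0$. Let $A_J$ denote the rows of $A$ in $J$, and let $C_J=G_J^{-1/2}A_J$. Then $C_J^TC_J=O^TP_JO\preceq I$, and
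\[
\frac{\det G''_J}{\det G'_J}=\det\big(\theta I+(1-\theta)E_J\big),\qquad
E_J=O^T(I-P_J)O+\theta\,C_J^T(G_J+\theta I)^{-1}C_J\succeq0 .
\]
For the full set this yields $\Phi_L(G'')\ge\Phi_L(G')+n\ln\theta$.

For $|J|=K$, bound $(\lambda+\theta)^{-1}$ by $2$ at eigenvalues $\lambda\ge\frac12$ of $G_J$, and by $1/\lambda$ at the others. Since $C_J$ is a contraction,
\[
\ln\frac{\det G''_J}{\det G'_J}\le\ln\det\big(3\theta I+O^T(I-P_J)O\big)+\sum_{\lambda<1/2}\ln\Big(1+\frac1{3\lambda}\Big).
\]
Each summand is at most $3\phi(\lambda)$. Indeed, this holds at $\lambda=\frac12$, and $3\phi(\lambda)$ grows faster as $\lambda$ decreases. Averaging over $J$, we obtain
\[
\Phi_K(G'')\le\Phi_K(G')+n\ln(4\theta)+3t_K .
\]
Now use $\Phi_K(G'')\ge p\Phi_L(G'')$ and $\Phi_K(G')\le pm\ln(1+\theta)$. The claim follows because $m\ln(1+\theta)-\Phi_L(G')=\sum_a\phi(\tilde g_a)$.
\end{IEEEproof}

We combine these bounds through a scalar inequality.

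\begin{lemma}\label{lem:scalar}
Let $x,g>0$, $0<\beta\le1$ and $W=\phi(x)+\beta x\phi(g/x)$. Then $W\ge\beta\phi(g)/4$ if $g\ge1$, and $W\ge\ln(1+\beta\phi(g)/8)$ if $g\le1$.
\end{lemma}

\begin{IEEEproof}
We have $\phi(y)=(\sqrt y-1)^2+2\phi(\sqrt y)$. This is at least $(\sqrt y-1)^2$ for all $y$, and at most $2(\sqrt y-1)^2$ for $y\ge1$. So for $g\ge1$,
\[
W\ge\beta\big[(\sqrt x-1)^2+(\sqrt g-\sqrt x)^2\big]\ge\tfrac\beta2(\sqrt g-1)^2\ge\tfrac\beta4\phi(g).
\]

For $g\le1$ write $y=g/x$ and $\phi(g)=\phi(x)+\phi(y)+(x-1)(y-1)$. The last term is positive only if $x,y<1$. It is then at most $\frac12(1-x)^2+\frac12(1-y)^2\le\phi(x)+\phi(y)$. Hence $\phi(g)\le2\phi(x)+2\phi(y)$.

Now $\phi(x)\le W\le e^W-1$. Since $1/x\le e^{1+\phi(x)}$, we also have
\[
\beta\phi(y)=\frac{W-\phi(x)}x\le e\,(W-\phi(x))\,e^{\phi(x)}\le e\,(e^W-1).
\]
Thus $\beta\phi(g)\le2(1+e)(e^W-1)\le8(e^W-1)$.
\end{IEEEproof}

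\subsection{The Loss for All $K$, $L$ and Distortions}
Fix a linear code that meets the constraints. Whitening each $Y_j$, or appending independent noise coordinates, changes neither rate nor distortion. We may therefore assume that $G=\operatorname{Cov}(Y)$ has identity diagonal blocks and that $m\ge n$.

Rotate the source so that $\operatorname{Cov}(X|Y)$ is diagonal, with entries $e_i\in(0,1]$. Then
\[
\E[X_i|Y]=\sqrt{1-e_i}\;o_i^TG^{-1/2}Y
\]
for orthonormal vectors $o_1,\dots,o_n$. Let $O$ have these columns, and put $u_i=o_i^TH_Ko_i$. The error of $X_i$, averaged over $K$-sets, is $\bar e_i=1-(1-e_i)u_i$. The constraints give $\avg_ie_i\le d_L$ and $\avg_i\bar e_i\le d_K$. Since $1-u_i\le\bar e_i$, inequality \eqref{eq:trunc} holds with $\theta=d_K$. The rate \eqref{eq:rate} satisfies
\begin{equation}
2nKR=p\,t_L-p\sum_i\ln e_i .
\label{eq:R}
\end{equation}

Suppose that $\eps<q$, and take $N$ from \eqref{eq:N}. Following the auxiliary-noise argument of \cite{Oz,WV}, define
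\[
\mu_i=\frac{e_i+N}{1+N}\in(0,1],\qquad \kappa_i=p\ln\mu_i-\ln(1-u_i+u_i\mu_i).
\]
Then $\kappa_i-p\ln e_i=p\ln(1+N/e_i)+q\ln(1+N)-\ln(\bar e_i+N)$. This is convex and nonincreasing in $(e_i,\bar e_i)$, so its average is at least $2K\RKL$. By \eqref{eq:R},
\begin{equation}
n\ell\ge t_K+(\Phi_K-p\Phi_L)-\sum_i\kappa_i .
\label{eq:basic}
\end{equation}
We first identify the cases in which linear codes lose nothing.

\begin{theorem}\label{th:zero}
We always have $\Delta\ge0$. Equality holds if and only if $K=1$ or $d_K\ge q+pd_L$.
\end{theorem}

\begin{IEEEproof}
The condition $d_K\ge q+pd_L$ is the same as $\eps\ge q$. In that case \eqref{eq:R} gives $\ell\ge0$. Equality is attained by quantizing each source sample at distortion $d_L$ and sending it in just one description.

Let $\eps<q$. For a set $S$ of indices, put $M=I-\sum_{i\in S}(1-\mu_i)o_io_i^T$ and $G'=G^{1/2}MG^{1/2}$. Then $\Phi_L(G')=\Phi_L+\sum_{i\in S}\ln\mu_i$. Hadamard's inequality gives
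\[
\det G'_J/\det G_J\le\prod_{i\in S}\big(1-(1-\mu_i)o_i^TP_Jo_i\big).
\]
Jensen's inequality and $\Phi_K(G')\ge p\Phi_L(G')$ now yield $\Phi_K-p\Phi_L\ge\sum_{i\in S}\kappa_i$. With $S=\{i:\kappa_i>0\}$, \eqref{eq:basic} becomes
\begin{equation}
n\ell\ge t_K+\sum_i\max\{-\kappa_i,0\}\ge0 .
\label{eq:pos}
\end{equation}
For $K=1$ the PPR test channel is itself a linear code of rate $\RKL$ \cite{PPR,MOZ10}, so $\Delta=0$.

Let $K\ge2$, and suppose that $\ell\to0$ along a sequence of codes. By \eqref{eq:pos}, $t_K=o(n)$. In Frobenius norm,
\[
t_K\ge t_2=-\avg_{j\ne j'}\ln\det(I-G_{jj'}G_{j'j})\ge\frac{\|G-I\|^2}{L(L-1)} .
\]
Let $\Pi_J$ be the coordinate projection of $J$. It has the same rank as $P_J$, and $(I-P_J)G^{1/2}\Pi_J=0$. Therefore
\[
\|P_J-\Pi_J\|^2=2\|(I-P_J)\Pi_J\|^2\le2\|G^{1/2}-I\|^2\le2\|G-I\|^2=o(n).
\]
Averaging over $J$ gives $\sum_i(u_i-p)^2=o(n)$.

On the other hand, $\avg_i\mu_i\le(d_L+N)/(1+N)<1$. So a fixed fraction of the indices have $\mu_i$ bounded away from $1$ and $u_i=p+o(1)$. For these, $-\kappa_i=\ln(q+p\mu_i)-p\ln\mu_i+o(1)$ is bounded below by a positive constant. This contradicts \eqref{eq:pos}.
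\end{IEEEproof}

The next theorem, together with Theorem~\ref{th:ach}, proves \eqref{eq:main}.

\begin{theorem}\label{th:conv}
For all $K<L$ and all distortions,
\[
\Delta\ge\frac q2\ln^+\min\{K,\Lambda\}-2.3 .
\]
\end{theorem}

\begin{IEEEproof}
The right side is negative if $\Lambda<1$. It is also negative if $\eps\ge q$, since then $\Lambda\le\ln(1/q)$. So assume $\Lambda\ge1$ and $\eps<q$.

The number $\kappa_i$ is nondecreasing in $u_i$, and its maximum over $\mu_i>0$ is $D(p\|u_i)$. Hence $\kappa_i\le D(p\|\hat u_i)$, where $\hat u_i=\max\{u_i,p\}$. By \eqref{eq:basic} and Lemma~\ref{lem:key},
\begin{equation}
n\ell\ge t_K+q\tr\phi\Big(\frac{I-H_K}q\Big)+p\tr\phi\Big(\frac{H_{K+1}}{p'}\Big)-\sum_iD(p\|\hat u_i).
\label{eq:master}
\end{equation}
Apply \eqref{eq:jensen} to the first trace with the vectors $o_i$, and to the second with the vectors $v_a$. By \eqref{eq:D}, $D(p\|\hat u_i)\le q\phi((1-u_i)/q)+q$. Therefore
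\begin{equation}
n\ell\ge t_K+p\sum_a\phi(x_a)-nq .
\label{eq:coarse}
\end{equation}

Next we bound $t_{K+1}$. We have $2K\RKL+p\ln d_L\le q\Lambda$. For $\eps\ge qd_K$ this follows from $D(p\|1-\eps)\le q\ln(q/\eps)$, and for $\eps<qd_K$ from $d_L\le d_K$. By \eqref{eq:R} and the convexity of $t_k$,
\begin{equation}
p\,t_L\le n(q\Lambda+\ell),\qquad
t_{K+1}\le t_K+\frac{t_L}{L-K}\le t_K+\frac nK\Big(\Lambda+\frac\ell q\Big).
\label{eq:next}
\end{equation}

Let $z=\min\{K,\Lambda\}$, and put
\[
\beta=\frac z{2\Lambda}\le\frac12,\qquad \rho=\frac{\ln(1+\beta\Lambda/8)}\Lambda\le\frac\beta8 .
\]
With $\theta=d_K\le1/e$, we have $\phi(\tilde g_a)\le\phi(g_a)$ for all $a$. When $g_a\le1$ we also have $\phi(\tilde g_a)\le\phi(\theta/(1+\theta))\le\Lambda$. Lemma~\ref{lem:scalar} and the concavity of the logarithm thus give, for every $a$,
\[
\phi(x_a)+\beta x_a\phi(g_a/x_a)\ge\rho\,\phi(\tilde g_a).
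\]
Multiply by $p$, sum over $a$, and use Lemma~\ref{lem:spec}:
\[
p\sum_a\phi(x_a)\ge\rho\,(qn\Lambda-n\ln4-3t_K)-\beta t_{K+1}.
\]
Substitute this and \eqref{eq:next} into \eqref{eq:coarse}. The coefficient of $t_K$ is $1-3\rho-\beta>0$, so that term can be dropped. We obtain
\[
\ell\ge q\ln\Big(1+\frac z{16}\Big)-q-\frac{\ln4}{16}-\frac12-\frac{\ell}{2qK}.
\]
If $\ell>q\ln K$ there is nothing to prove. Otherwise the last fraction is at most $1/(2e)$, and $\ell\ge q\ln z-4.6$.
\end{IEEEproof}

\subsection{The Exact Loss for Many Descriptions at High Resolution}
The constants above come from discarding terms of order $n$. With many descriptions, all of these terms can be recovered.

\begin{theorem}\label{th:sharp}
Let $K/L$ tend to a limit in $(0,1)$, let $d_K\to0$, and let $K/\Lambda\to\infty$. Then, for any choice of $d_L\le d_K$,
\[
\Delta=\frac q2\ln\frac{e\Lambda}q+o(1).
\]
\end{theorem}

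\begin{IEEEproof}
Theorem~\ref{th:ach} gives the upper bound. For the lower bound it suffices to consider a sequence of codes with $\ell\le2\ln\Lambda$. Eventually $\eps<q$ and $\Lambda\ge1$. By \eqref{eq:coarse}, \eqref{eq:next} and \eqref{eq:xg},
\[
t_K=O(n\ln\Lambda),\qquad t_L=O(n\Lambda),\qquad t_{K+1}=t_K+o(n),\qquad \sum_aW_a=O(n\ln\Lambda),
\]
where $W_a=\phi(x_a)+x_a\phi(g_a/x_a)$.

\emph{Step 1: the small eigenvalues.} Let $s_a=\ln(1/g_a)$ and $\cD=\{a:s_a\ge\sqrt\Lambda\}$. For $a\notin\cD$, Lemma~\ref{lem:scalar} gives $\phi(\tilde g_a)=O(\sqrt\Lambda)\,W_a$. For $a\in\cD$ we have $\phi(\tilde g_a)\le\min\{s_a,\Lambda\}$. So \eqref{eq:trunc} yields
\begin{equation}
p\sum_{a\in\cD}\min\{s_a,\Lambda\}\ge qn\Lambda-O(n\sqrt\Lambda\ln\Lambda).
\label{eq:count}
\end{equation}
For $a\in\cD$, Lemma~\ref{lem:scalar} gives $W_a\ge\frac12\ln\Lambda-O(1)$. Also $W_a\ge x_as_a-1$, because $x\ln x-x\ge-1$. Hence
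\begin{equation}
|\cD|=O(n),\qquad \sum_{a\in\cD}x_a=o(n).
\label{eq:small}
\end{equation}

\emph{Step 2: a finer use of \eqref{eq:master}.} Write $\phi=\phi_-+\phi_+$, where $\phi_-(y)=\phi(\min\{y,1\})$ and $\phi_+(y)=\phi(\max\{y,1\})$. Both parts are convex and nonnegative, and $\phi_+$ is nondecreasing and $1$-Lipschitz. Using \eqref{eq:jensen} with the vectors $o_i$, and $H_K\preceq H_{K+1}$, we get
\[
q\tr\phi_-\Big(\frac{I-H_K}q\Big)+p\tr\phi_+\Big(\frac{H_{K+1}}{p'}\Big)\ge\sum_iD(p\|\hat u_i)-\frac n{K+1}.
\]
Using it with the vectors $v_a$, $a\in\cD$, we get
\[
q\tr\phi_+\Big(\frac{I-H_K}q\Big)+p\tr\phi_-\Big(\frac{H_{K+1}}{p'}\Big)\ge\sum_{a\in\cD}\big[q\phi(1/q)-p'x_a-p-p\ln x_a\big].
\]
Since $q\phi(1/q)=p+q\ln q$, \eqref{eq:master} and \eqref{eq:small} give
\begin{equation}
n\ell\ge t_{K+1}+\sum_{a\in\cD}\big[q\ln q-p\ln x_a\big]-o(n).
\label{eq:step2}
\end{equation}

\emph{Step 3: the redundancy of a received set.} Fix $\eta\in(0,1)$. We claim that
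\begin{equation}
t_{K+1}\ge nq+\sum_{a\in\cD}\big[(1-\eta)p\,x_as_a-\ln q-p\big]-\eta n-o(n).
\label{eq:step3}
\end{equation}
Let $\mathcal U$ be the span of $\{v_a:a\notin\cD\}$. Let $\Pi$ project onto the top $\min\{n,\dim\mathcal U\}$ eigenvectors of the compression of $H_{K+1}$ to $\mathcal U$.

Write $H_{K+1}$ as the sum of $H_{K+1}^{1/2}\Pi'H_{K+1}^{1/2}$ over the two projections $\Pi'$ onto $\mathcal U$ and $\mathcal U^\perp$. Each summand has the same nonzero eigenvalues as the corresponding compression. The sum of the $n$ largest eigenvalues is subadditive, so
\[
\tr(H_{K+1}\Pi)\ge\sum_iu_i-p'\sum_{a\in\cD}x_a=n-o(n).
\]
In particular $\Pi$ has rank $n-o(n)$.

Put $T=2/\eta$. Define $M$ as $I+(T-1)\Pi$ on $\mathcal U$, and by $Mv_a=g_a^{\eta-1}v_a$ for $a\in\cD$. Let $G'=G^{1/2}MG^{1/2}$. By \eqref{eq:peierls},
\begin{equation}
t_{K+1}\ge(1-\eta)p\sum_{a\in\cD}x_as_a+n\ln T-\Phi_{K+1}(G')-o(n).
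\label{eq:test}
\end{equation}

Fix $\tau>0$ below the limit of $p$. On $\mathcal U^\perp$ the eigenvalues $g_a^\eta$ of $G'$ tend to zero uniformly. On $\mathcal U$,
\begin{align*}
\ln\det\big((1-\tau)I+\tau G'\big)&=\ln\det M+\ln\det\big((1-\tau)M^{-1}+\tau G\big)\\
&\le\ln\det M+(1-\tau)\tr(M^{-1}-I)+\tau\tr(G-I).
\end{align*}
The last trace, taken over $\mathcal U$, is at most $|\cD|$ because $\tr G=m$. Over the whole space, therefore, $\ln\det((1-\tau)I+\tau G')\le\Gamma+o(n)$, where
\[
\Gamma=n\big[\ln T-(1-\tau)(1-1/T)\big]+|\cD|\big[\ln(1-\tau)+\tau\big]=O(n).
\]

Apply \eqref{eq:bern} to $G'$ with $k=K+1$. Chebyshev's inequality gives $\zeta=O(1/K)$. Since $M\succeq I$, we have $-\zeta\Phi_L(G')\le\zeta t_L=o(n)$. Hence $\Phi_{K+1}(G')\le(p/\tau)\Gamma+o(n)$. Substitute this into \eqref{eq:test}. For $\tau$ close enough to the limit of $p$, we obtain \eqref{eq:step3}.

\emph{Step 4: conclusion.} Let $c=(1-\eta)/q$. Combine \eqref{eq:step2} with \eqref{eq:step3}, and use $yx-1-\ln x\ge\ln y$ with $y=(1-\eta)s_a$. This gives
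\[
n\ell\ge nq+p\sum_{a\in\cD}\ln(cs_a)-\eta n-o(n).
\]
For large $\Lambda$ the function $\ln(cs)/s$ decreases on $s\ge\sqrt\Lambda$. So $\ln(cs_a)\ge\Lambda^{-1}\min\{s_a,\Lambda\}\ln(c\Lambda)$ on $\cD$. By \eqref{eq:count},
\[
\ell\ge q+q\ln(c\Lambda)-\eta-o(1).
\]
Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

\begin{remark}
In the regime of Theorem~\ref{th:sharp}, two noise levels are enough, and the optimum is approached when $K$ descriptions together carry $1+q/\Lambda$ samples per source sample. More elaborate noise spectra, unequal precisions and specially designed frames can save only a vanishing rate.
\end{remark}

\section{Conclusion}
\label{sec:end}
We compared random binning with the best linear substitute for it in the Gaussian $K$-or-$L$ problem. Linear codes are optimal only when $K=1$ or when plain splitting of the source samples meets the constraints. In general they lose $\frac q2\ln^+\min\{K,\ln(1/d_K)\}$ nats over $K$ descriptions, up to an absolute constant. For fixed $K$ the loss is thus bounded, whatever the number of descriptions and the resolution. For fixed $K/L$ it diverges as $K$ and the resolution grow together.

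The converse concerns the additive Gaussian noise model. It does not cover nonlinear decoders that exploit the discreteness of a lattice. Outside the cases of Theorems~\ref{th:zero} and~\ref{th:sharp}, the exact additive constant remains open.

\begin{thebibliography}{99}
\bibitem{WV} H.~Wang and P.~Viswanath, ``Vector Gaussian multiple description with two levels of receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
\bibitem{Oz} L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.
\bibitem{PPR} S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions---Part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{OZ} J.~\O stergaard and R.~Zamir, ``Multiple-description coding by dithered delta-sigma quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, 2009.
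\bibitem{MOZ10} A.~Mashiach, J.~\O stergaard, and R.~Zamir, ``Multiple description delta-sigma quantization with individual and central receivers,'' in \emph{Proc. IEEE Conv. Electrical and Electronics Engineers in Israel}, 2010.
\bibitem{MOZ} A.~Mashiach, J.~\O stergaard, and R.~Zamir, ``Sampling versus random binning for multiple descriptions of a bandlimited source,'' arXiv:1311.4634, 2013.
\bibitem{SF} D.~Seidner and M.~Feder, ``Noise amplification of periodic nonuniform sampling,'' \emph{IEEE Trans. Signal Process.}, vol.~48, 2000.
\bibitem{MZ} A.~Mashiach and R.~Zamir, ``Noise-shaped quantization for nonuniform sampling,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2013.
\bibitem{GKK} V.~K. Goyal, J.~Kova\v{c}evi\'c, and J.~A. Kelner, ``Quantized frame expansions with erasures,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~10, 2001.
\bibitem{HZ} M.~Haikin and R.~Zamir, ``Analog coding of a source with erasures,'' arXiv:1602.03498, 2016.
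\bibitem{HGMZ} M.~Haikin, M.~Gavish, D.~G. Mixon, and R.~Zamir, ``Asymptotic frame theory for analog coding,'' arXiv:2108.12618, 2021.
\bibitem{Mou} J.~Mourtada, ``Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices,'' \emph{Ann. Statist.}, vol.~50, 2022.
\bibitem{CTBH} J.~Chen, C.~Tian, T.~Berger, and S.~S. Hemami, ``Multiple description quantization via Gram--Schmidt orthogonalization,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{VKG} R.~Venkataramani, G.~Kramer, and V.~K. Goyal, ``Multiple description coding with many channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, 2003.
\bibitem{DCT} A.~Dembo, T.~M. Cover, and J.~A. Thomas, ``Information theoretic inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, 1991.
\bibitem{AL} V.~L. Alev and L.~C. Lau, ``Improved analysis of higher order random walks and applications,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2020.
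\bibitem{CGE} Y.~Chen, A.~J. Goldsmith, and Y.~C. Eldar, ``On the minimax capacity loss under sub-Nyquist universal sampling,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\end{thebibliography}

\end{document}
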